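\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cost}{Cost}
\allowdisplaybreaks

\title{\LARGE \bf Minimisation of Log-Determinant Submodular Functions\\ in Smoothed Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimisation of submodular functions built from log-determinants, such as Gaussian entropy and mutual information. One evaluation of such a function on $n$ elements takes $O(n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication, and cutting-plane methods minimise it in $\Ot(n^{\omega+1})$. We construct a convex surrogate of its Lov\'asz extension with a closed-form gradient and a Hessian that is a slowly varying graph Laplacian. We then prove that for every instance, once the price of all elements is shifted by a single random number from an interval of length $\rho\le1$, an exact minimiser is found in $\Ot(n^\omega/\rho)$ expected operations. The dependence on the condition number $\kappa$ is polylogarithmic. For constant $\rho$, minimising the function thus costs as much as evaluating it polylogarithmically many times. Without the shift, we obtain an instance-dependent bound that never exceeds $\Ot(n^{\omega+1})$, and a $(1+\epsilon)$-approximation for semi-supervised clustering in $\Ot(\kappa^2n^\omega/\epsilon^2)$ operations.
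\end{abstract}

\section{INTRODUCTION}

This paper is concerned with the problem
\begin{equation}\label{mainp}
\min_{S\subseteq[n]} f(S),\qquad f(S)=\sum_{q=1}^m a_q\log\det K^q_{SS}+\sum_{i\in S}c_i,
\end{equation}
where $m$ is a constant, $a_q\ge0$, $\sum_qa_q\le1$, and the $K^q$ are positive definite matrices with condition number at most $\kappa\ge2$. Rescaling $K^q$ only changes $c$, so we take $I\preceq K^q\preceq\kappa I$. The function $f$ is submodular \cite{bach,friedland}. The simplest case of \eqref{mainp} asks for the smallest principal minor of a positive definite matrix.

Another case is semi-supervised clustering with a Gaussian process \cite[Sec.~6.5]{bach}. By Jacobi's identity, the mutual information between the coordinates inside and outside $S$ of a Gaussian vector with covariance $K$ is
\begin{equation}\label{eq:mi}
\MI(S)=\tfrac12\log\det K_{SS}+\tfrac12\log\det (K^{-1})_{SS}.
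\end{equation}
The clustering problem is to minimise
\begin{equation}\label{eq:cost}
\Cost(S)=\MI(S)+\sum_{i\in S}\alpha_i+\sum_{i\notin S}\beta_i,
\end{equation}
where $\alpha_i,\beta_i\in[0,\infty]$ are the negative logarithms of the prior probabilities of the two labels of point $i$.

Submodular function minimisation (SFM) is usually approached through the Lov\'asz extension \cite{lovasz}. General-purpose algorithms, whether exact \cite{iff,lsw,ene} or approximate \cite{als}, evaluate $f$ at least $n$ times. For \eqref{mainp}, one Cholesky factorisation per matrix gives a whole subgradient, so cutting-plane methods \cite{vaidya,lsw} reach high accuracy in $\Ot(n^{\omega+1})$ operations. We know of no better bound for this class.

Farzin et al.\ \cite{farzin} apply Gaussian smoothing to the Lov\'asz extension and test their method on \eqref{eq:cost}. They reduce the running time with a heuristic Taylor surrogate of the extension, and they propose the study of such surrogates as future work. Explicit surrogates with guarantees are known for sums of concave functions of modular functions \cite{stobbe}. Gaussian smoothing applies to all submodular functions and saves parallel rounds, but its gradient has to be estimated from many evaluations \cite{cgjs}.

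We show that \eqref{mainp} has an explicit surrogate which removes a factor $n$ from the running time. It is obtained by putting a logistic function in place of the step function in the threshold formula for the Lov\'asz extension. Our results are as follows.
\begin{itemize}
\item The surrogate is convex, its gradient lies in the base polytope of $f$, and its Hessian is a graph Laplacian that changes by a constant factor on unit $\ell_\infty$-balls (Theorem~\ref{th:sur}).
\item For every $f$ as in \eqref{mainp} and $\theta$ uniform on any interval of length $\rho\le1$, an \emph{exact} minimiser of $f(S)-\theta|S|$ is found in $\Ot(n^\omega/\rho)$ expected operations (Theorem~\ref{th:main}). This is a smoothed bound in the sense of \cite{st}, with the matrices left arbitrary and one scalar perturbed. It follows from a bound for each fixed instance (Theorem~\ref{th:inst}).
\item For every prior and with no perturbation, \eqref{eq:cost} is minimised within a factor $1+\epsilon$, up to an inverse-polynomial additive term, in $\Ot(\kappa^2n^\omega/\epsilon^2)$ operations (Theorem~\ref{th:rel}).
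\end{itemize}
We do not improve on $\Ot(n^{\omega+1})$ for high accuracy on worst-case unperturbed instances.

Several ingredients come from earlier work. The integrand of the surrogate is the softmax extension of \cite{gkt}, which was introduced for maximisation and is not convex. Newton steps restricted to a box were developed for matrix scaling in \cite{cmtv,alow}. In \cite{jlt}, they were applied to Barthe's log-determinant objective, whose Hessian is also a stable Laplacian. Fixing elements from an approximate proximal solution is known as safe screening \cite{screen}, and our error bound for it uses a standard region-growing argument. Theorem~\ref{th:rel} follows the use of congestion approximators in \cite{sherman}.

\emph{Outline:} Section~\ref{sec:prem} collects the known facts that we need. The surrogate, the algorithms and their analysis are in Section~\ref{sec:main}. Section~\ref{sec:exm} works out two examples, and Section~\ref{sec:conc} lists open questions.

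\emph{Notation:} We write $[n]=\{1,\dots,n\}$, $\chi_S$ for the characteristic vector of $S$, $\one=\chi_{[n]}$, and $g(S)=\langle g,\chi_S\rangle$ for a vector $g$. Scalar functions act on vectors entrywise and on symmetric matrices through the spectrum. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $[A,B]=AB-BA$. The logistic function is $\sigma(t)=1/(1+e^{-t})$, and $d=\log(2\kappa)$. We count operations on real numbers, including comparisons, rounding, square roots, $\exp$ and $\log$. We fix any $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Inversion and Cholesky factorisation then have the same cost. The notation $\Ot$ hides powers of the logarithms of $n$, $\kappa$, $1/\epsilon$, $1/\gamma$ and $1/\rho$.

\section{Preliminaries}\label{sec:prem}

\subsection{Submodular Functions and Critical Prices}

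\begin{definition}[Lov\'asz Extension and Base Polytope]
A function $f:2^{[n]}\to\R$ with $f(\emptyset)=0$ is submodular if $f(S\cap T)+f(S\cup T)\le f(S)+f(T)$ for all $S,T$. Its Lov\'asz extension is
\begin{equation}\label{eq:lov}
f^L(x)=\int_\R\Big(f(\{i:x_i>\tau\})-f([n])1_{\{\tau<0\}}\Big)\,\mathrm d\tau .
\end{equation}
Its base polytope $B(f)$ consists of the vectors $g$ with $g(S)\le f(S)$ for all $S$ and $g([n])=f([n])$.
\end{definition}

We write $f_t(S)=f(S)-t|S|$. The next lemma is standard \cite{bach,fujishige}.

\begin{lemma}\label{lm:basic}
Let $f$ be submodular.
(i) We have $f^L(x)=\max_{g\in B(f)}\langle g,x\rangle$. The maximum is attained by the \emph{greedy vector}, which lists the increments of $f$ as elements are added in decreasing order of $x_i$.
(ii) We have $\min_{[0,1]^n}f^L=\min f$, and each $x\in[0,1]^n$ has a threshold set $S$ with $f(S)\le f^L(x)$.
(iii) If $t<t'$, each minimiser of $f_t$ is contained in each minimiser of $f_{t'}$.
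\end{lemma}

By (iii), each element $i$ has a \emph{critical price} $\theta_i$: it belongs to no minimiser of $f_t$ for $t<\theta_i$, and to every minimiser for $t>\theta_i$. We count the nearly critical elements by
\begin{equation}\label{eq:ngamma}
n_f(\gamma)=|\{i:|\theta_i|\le\gamma\}|.
\end{equation}

\subsection{Log-Determinant Functions}\label{sec:logdet}

For disjoint sets $A$ and $J$, the \emph{minor} $f_{A,J}$ is the function $T\mapsto f(A\cup T)-f(A)$ on subsets of $J$. It is obtained by replacing each matrix $K$ in \eqref{mainp} by the Schur complement $K_{JJ}-K_{JA}K_{AA}^{-1}K_{AJ}$, whose spectrum again lies in $[1,\kappa]$. Minors therefore have the form \eqref{mainp} and are computed in $O(n^\omega)$ operations. Taking $J=\{i\}$ gives
\begin{equation}\label{eq:marg}
c_i\le f(A\cup\{i\})-f(A)\le c_i+\log\kappa .
\end{equation}

Let $K=LL^\top$ be the Cholesky factorisation in some order of $[n]$. If $J$ is an interval of this order and $A$ is the set of elements before it, the Schur complement above equals $L_{JJ}L_{JJ}^\top$. In particular, a greedy vector costs $O(n^\omega)$ operations. Vaidya's method \cite{vaidya} minimises a convex function on the cube, up to a fraction $\delta$ of its range, in $O(n\log(n/\delta))$ iterations. Each takes one subgradient and $\Ot(n^\omega)$ further operations. With Lemma~\ref{lm:basic}, this gives the following baseline.

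\begin{lemma}\label{lm:cp}
If $f$ is as in \eqref{mainp} and $\|c\|_\infty\le\log\kappa$, a set $S$ with $f(S)\le\min f+\epsilon$ can be found in $\Ot(n^{\omega+1})$ operations.
\end{lemma}

\section{Main Results}\label{sec:main}

We first construct the surrogate and show how to evaluate its derivatives. We then use it for exact minimisation, and finally treat clustering with a fixed prior.

\subsection{The Logistic Surrogate}

For $I\preceq K\preceq\kappa I$ and $p\in[0,1]^n$, let
\[
N(p)=I+\diag(\sqrt p)\,(K-I)\diag(\sqrt p),\qquad \phi(p)=\log\det N(p).
\]
Then $I\preceq N(p)\preceq\kappa I$ and $\phi(\chi_S)=\log\det K_{SS}$.

\begin{definition}[Logistic Surrogate]\label{def:sur}
For $x\in\R^n$, let
\begin{equation}\label{eq:sur}
G_K(x)=\int_\R\Big(\phi\big(\sigma(x-\tau\one)\big)-\phi(\one)1_{\{\tau<0\}}\Big)\,\mathrm d\tau .
\end{equation}
The surrogate of the function $f$ in \eqref{mainp} is $G(x)=\sum_qa_qG_{K^q}(x)+\langle c,x\rangle$.
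\end{definition}

\begin{theorem}\label{th:sur}
The function $G$ is smooth and convex. For all $x\in\R^n$, with $X=\diag(x)$, the following hold.

(i) The gradient is given by
\[
\partial_iG(x)=c_i+\sum_qa_q\Big(\big(\log(e^{X/2}K^qe^{X/2})\big)_{ii}-x_i\Big).
\]

(ii) We have $v^\top\nabla^2G(x)v=\sum_{i<j}w_{ij}(x)(v_i-v_j)^2$, with symmetric weights satisfying
\[
0\le w_{ij}(x)\le\kappa^2e^{-|x_i-x_j|/2},\qquad \sum_{j\ne i}w_{ij}(x)\le d .
\]

(iii) For every $T\subseteq[n]$,
\begin{equation}\label{eq:cutid}
f(T)-\langle\nabla G(x),\chi_T\rangle=\int_0^\infty\sum_{i\in T,\,j\notin T}w_{ij}(x+r\chi_T)\,\mathrm dr .
\end{equation}
In particular, $\nabla G(x)\in B(f)$.

(iv) For every $y\in\R^n$,
\[
e^{-2\|y\|_\infty}\nabla^2G(x)\preceq\nabla^2G(x+y)\preceq e^{2\|y\|_\infty}\nabla^2G(x).
\]
\end{theorem}

\begin{proof}
Since $a_q\ge0$ and $\sum_qa_q\le1$, it suffices to treat $f(S)=\log\det K_{SS}$. The determinant $\det N(p)=\det(I+\diag(p)(K-I))$ is multilinear in $p$, so
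\[
\det N(p)=\sum_S\det K_{SS}\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i).
\]
Adding an element to $S$ multiplies $\det K_{SS}$ by a factor in $[1,\kappa]$. Hence $\phi$ is smooth on the cube and $0\le\partial_i\phi\le\kappa$. Comparing \eqref{eq:sur} with \eqref{eq:lov} gives
\begin{equation}\label{eq:bdd}
|G(x)-f^L(x)|\le n\kappa\int_\R|\sigma(t)-1_{\{t>0\}}|\,\mathrm dt\le2n\kappa .
\end{equation}
The derivatives of $\sigma$ decay exponentially, so we may differentiate under the integral.

Put $M=e^{X/2}Ke^{X/2}$, $p=\sigma(x-\tau\one)$, $E=\diag(\sqrt p)$ and $\bar E=\diag(\sqrt{\one-p})$. Since $(1-p_i)e^{x_i-\tau}=p_i$, we have $N(p)=\bar E(I+e^{-\tau}M)\bar E$. Define
\begin{equation}\label{eq:P}
P=I-(I+e^{-\tau}M)^{-1}=\sigma(\log M-\tau I)=I-\bar EN(p)^{-1}\bar E .
\end{equation}
From $\partial_jM=\frac12(e_je_j^\top M+Me_je_j^\top)$, we get $\partial_i\log\det(I+e^{-\tau}M)=P_{ii}$ and $\partial_jP_{ii}=-P_{ij}^2$ for $j\ne i$. Therefore
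\begin{equation}\label{eq:ints}
\partial_iG=\int_\R(P_{ii}-p_i)\,\mathrm d\tau,\qquad w_{ij}:=-\partial_i\partial_jG=\int_\R P_{ij}^2\,\mathrm d\tau\quad(j\ne i).
\end{equation}

(i) Let $\lambda$ be a random eigenvalue of $\log M$, chosen with probability equal to the squared $i$th entry of its unit eigenvector. Then $P_{ii}=\mathbb E\,\sigma(\lambda-\tau)$. The claim follows from $\int_\R(\sigma(\lambda-\tau)-\sigma(x_i-\tau))\,\mathrm d\tau=\lambda-x_i$.

(ii) By (i), $\sum_i\partial_iG=\log\det K$ is constant, so the rows of the Hessian sum to zero. The Hessian is thus the Laplacian with weights $w_{ij}\ge0$, and $G$ is convex.

Since $N^{-1}=I-N^{-1}E(K-I)E$, we have $|(N^{-1})_{ij}|\le\kappa\sqrt{p_j}$ for $j\ne i$. By \eqref{eq:P}, $P_{ij}^2\le\kappa^2(1-p_i)p_j$. With $t=x_i-x_j$,
\begin{equation}\label{eq:logint}
\int_\R(1-p_i)p_j\,\mathrm d\tau=\frac{t}{e^t-1}\le e^{-t/2}.
\end{equation}
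This and the symmetry of $w_{ij}$ prove the first bound. For the second,
\[
\sum_{j\ne i}P_{ij}^2=\operatorname{Var}\sigma(\lambda-\tau)\le\mathbb E\,|\sigma(\lambda-\tau)-\sigma(x_i-\tau)|.
\]
Integrating over $\tau$ and using Jensen's inequality, we obtain
\[
\sum_{j\ne i}w_{ij}\le\mathbb E|\lambda-x_i|\le\log\mathbb E\big(e^{\lambda-x_i}+e^{x_i-\lambda}\big)=\log\big(K_{ii}+(K^{-1})_{ii}\big)\le d .
\]

(iii) For large $r$, the function $r\mapsto f^L(x+r\chi_T)$ is affine with slope $f(T)$. By \eqref{eq:bdd}, the derivative of the convex function $r\mapsto G(x+r\chi_T)$ tends to $f(T)$ as well. Its second derivative is the integrand in \eqref{eq:cutid}.

(iv) With $V=\diag(v)$, \eqref{eq:ints} gives
\begin{equation}\label{eq:comm}
v^\top\nabla^2G(x)v=\tfrac12\int_\R\|[V,P]\|_F^2\,\mathrm d\tau .
\end{equation}
We prove the claim for each $\tau$ separately. After shifting $x$, we may take $\tau=0$. Let $Z=e^{X/2}(I+M)^{-1}$. Since $V$ commutes with $X$,
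\[
[V,P]=(I+M)^{-1}[V,M](I+M)^{-1}=Z^\top[V,K]Z .
\]
Let a dot denote the derivative in the direction $y$, and let $Y=\diag(y)$. Then $\dot M=\frac12(YM+MY)$, and
\[
\dot Z=Z\big(\tfrac12(I+M)Y-\dot M\big)(I+M)^{-1}=ZA,\qquad A=\tfrac12Y(I-2P).
\]
As $0\preceq P\preceq I$, we have $\|A\|\le\frac12\|y\|_\infty$. The derivative of $[V,P]$ is $A^\top[V,P]+[V,P]A$. Hence the derivative of $\|[V,P]\|_F^2$ is at most $2\|y\|_\infty\|[V,P]\|_F^2$ in absolute value. Gr\"onwall's inequality along the segment from $x$ to $x+y$ completes the proof.
\end{proof}

\begin{remark}
By \eqref{eq:bdd}, the convex conjugate of $G$ has domain $B(f)$, so the values of $\nabla G$ cover the relative interior of $B(f)$. Edmonds' formula $\min f=\max_{g\in B(f)}\sum_i\min\{0,g_i\}$ \cite{fujishige} then becomes
\[
\min_S\log\det K_{SS}=\sup_{x\in\R^n}\sum_i\min\big\{0,\big(\log(e^{X/2}Ke^{X/2})\big)_{ii}-x_i\big\}.
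\]
\end{remark}

We will work on boxes $[-R,R]^n$ with large $R$, where $M$ is exponentially ill-conditioned. The next lemma shows that this costs only logarithmic factors.

\begin{lemma}\label{lm:eval}
Let $R\ge1$, $\|x\|_\infty\le R$ and $\delta\in(0,1)$. All $\partial_iG(x)$ and $w_{ij}(x)$ can be computed to additive error $\delta$, with nonnegative weights, in $n^\omega\log^{O(1)}(n\kappa R/\delta)$ operations.
\end{lemma}

\begin{proof}
Again we consider one matrix $K$. We apply the trapezoidal rule on the grid $h\mathbb Z$ to \eqref{eq:ints}. By \cite[Thm.~5.1]{tw}, its error is at most $2C/(e^{2\pi a/h}-1)$ for an integrand that is analytic in $|\operatorname{Im}\tau|<a$, tends to zero uniformly there, and has $L^1$-norm at most $C$ on each horizontal line.

For $|\operatorname{Im}t|\le\pi/2$, we have $|\sigma(t)|\le\min\{1,e^{\operatorname{Re}t}\}$ and $|1-\sigma(t)|\le\min\{1,e^{-\operatorname{Re}t}\}$. The spectrum of $\log M$ lies in $[-R,R+d]$. By \eqref{eq:P}, both integrands are therefore bounded by $2\min\{1,e^{R+d-|\operatorname{Re}\tau|}\}$ on this strip. So $C=O(R+d)$, and a step $h\le1$ with $1/h=O(\log(\kappa R/\delta))$ gives error at most $\delta/2$.

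At a grid point $\tau$, let $J=\{i:|x_i-\tau|\le b\}$, with $b$ chosen below. For $i\notin J$, round $p_i$ to the nearer of $0$ and $1$, and use the last expression in \eqref{eq:P}. Rounding changes $\sqrt{p_i}$ and $\sqrt{1-p_i}$ by at most $e^{-|x_i-\tau|/2}$. Since $\|N^{-1}\|\le1$ on the whole cube, each integrand changes by $O(\kappa)\sum_{i\notin J}e^{-|x_i-\tau|/2}$. The trapezoidal sums thus change by $O(n\kappa e^{-b/2})$, which is at most $\delta/2$ for a suitable $b=O(\log(n\kappa/\delta))$.

After rounding, the integrands vanish unless their indices lie in $J$. By block inversion, $P_{JJ}$ is given by \eqref{eq:P} with $K$ replaced by the Schur complement of Section~\ref{sec:logdet} for $A=\{i:x_i>\tau+b\}$. This complement is $L_{JJ}L_{JJ}^\top$, where $L$ is the Cholesky factor of $K$ in decreasing order of $x$. Once $L$ is known, a grid point costs $O(|J|^\omega)\le O(n^{\omega-1}|J|)$, and grid points with $J=\emptyset$ are skipped. Each element belongs to $J$ for $O(b/h)$ grid points, which proves the bound.
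\end{proof}

\subsection{Exact Minimisation}

For an accuracy $\gamma\in(0,1]$, set
\begin{equation}\label{eq:par}
\ell=2\log\frac{64n^2\kappa^2}{\gamma},\qquad k=\Big\lceil\frac{32\,\ell d\log(2n)}{\gamma}\Big\rceil,\qquad R=16k\ell,\qquad \mu=\frac\gamma R .
\end{equation}
Thus $R=\Ot(1/\gamma)$. We consider the regularised problem
\begin{equation}\label{eq:prox}
x^\ast=\arg\min_{x\in[-R,R]^n}F(x),\qquad F(x)=G(x)+\tfrac\mu2\|x\|_2^2,\qquad z=\mu x^\ast .
\end{equation}
The next lemma shows that $z$ locates the exact minimisers of $f_t$. The bound holds for every coordinate, which is what allows us to fix elements permanently.

\begin{lemma}\label{lm:sep}
Let $|t|\le\gamma/2$ and let $S$ be any minimiser of $f_t$. Then $z_i>-t-\gamma/8$ for all $i\in S$, and $z_i<-t+\gamma/8$ for all $i\notin S$.
\end{lemma}

\begin{proof}
Let $\tau_0=-(t+\gamma/16)/\mu$, and note that $\tau_0<R$. For $\tau\le\tau_0$, put
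\[
U=\{i\in S:x_i^\ast\le\tau\},\qquad u(\tau)=|U|,\qquad T=S\setminus U .
\]
Let $g=\nabla G(x^\ast)$. For $i\in U$ we have $x_i^\ast<R$, so optimality in \eqref{eq:prox} gives $g_i\ge-\mu x_i^\ast$. Hence
\begin{equation}\label{eq:low}
g(U)\ge(t+\gamma/16)\,u(\tau).
\end{equation}

For an upper bound, let $g^s=\nabla G(x^\ast+s\chi_S)$ for $s\ge0$. By Theorem~\ref{th:sur}(ii), $g_i^s$ is nondecreasing in $s$ for $i\in S$. We also have $g^s(S)\le f(S)$ and $f(S)-f(T)\le t\,u(\tau)$. Together with \eqref{eq:cutid}, these give
\[
g(U)\le g^s(S)-g^s(T)\le t\,u(\tau)+\int_0^\infty\sum_{i\in T,\,j\notin T}w_{ij}(x^\ast+s\chi_S+r\chi_T)\,\mathrm dr .
\]
We split the integral into three parts and bound each by Theorem~\ref{th:sur}(ii).
\begin{itemize}
\item The terms with $j\notin S$ tend to zero as $s\to\infty$.
\item The terms with $j\in U$ and $x_i^\ast-x_j^\ast+r\ge\ell$ contribute at most $2n^2\kappa^2e^{-\ell/2}=\gamma/32$.
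\item In the remaining terms, $x_i^\ast>\tau\ge x_j^\ast$ forces $r<\ell$ and $x_j^\ast>\tau-\ell$. By the degree bound, they contribute at most $\ell d\,(u(\tau)-u(\tau-\ell))$.
\end{itemize}
Comparing with \eqref{eq:low}, we get
\[
\tfrac\gamma{16}\,u(\tau)\le\ell d\,\big(u(\tau)-u(\tau-\ell)\big)+\tfrac\gamma{32}.
\]
If $u(\tau)\ge1$, this implies
\[
u(\tau-\ell)\le\Big(1-\frac{\gamma}{32\,\ell d}\Big)u(\tau),
\]
and the same inequality is trivial if $u(\tau)=0$. Applying it $k$ times yields $u(\tau_0-k\ell)\le n\,e^{-\log(2n)}<1$. Since $\mu(\tau_0-k\ell)=-t-\gamma/8$, the first claim follows.

We used only parts (ii) and (iii) of Theorem~\ref{th:sur}. As $\nabla G$ is invariant under shifts along $\one$, these parts also hold for $\bar f(T)=f([n]\setminus T)-f([n])$ and $\bar G(x)=G(-x)$. The solution of \eqref{eq:prox} for $\bar G$ is $-x^\ast$, and $[n]\setminus S$ minimises $\bar f_{-t}$. The first claim for $\bar f$ is the second claim for $f$.
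\end{proof}

We solve \eqref{eq:prox} by Newton steps restricted to a box, as in \cite{cmtv,alow}.

\begin{lemma}\label{lm:newton}
If $\|c\|_\infty\le\log\kappa$, a vector $\tilde z$ with $\|\tilde z-z\|_\infty\le\gamma/8$ can be computed in $\Ot(n^\omega/\gamma+n/\gamma^2)$ expected operations.
\end{lemma}

\begin{proof}
Let $\delta=2^{-16}\gamma$ and start from $x=0$. At the current point $x$, use Lemma~\ref{lm:eval} to compute $\nabla F(x)$ to $\ell_1$-error $\delta$, and each $w_{ij}(x)$ to error $\mu/(20n)$. The resulting Laplacian differs from $\nabla^2G(x)$ by at most $\mu/10$ in norm.

Sampling edges by effective resistance \cite{ss} gives, with probability at least $1/2$, a Laplacian with $O(n\log n)$ edges that approximates this one within a factor $1\pm\frac14$ as a quadratic form. We can sample and check the outcome in $\Ot(n^\omega)$ operations, and we repeat on failure. Adding $\mu I$, we obtain a sparse matrix $H$ with $\frac12\nabla^2F(x)\preceq H\preceq2\nabla^2F(x)$. By Theorem~\ref{th:sur}(iv), for $\|v\|_\infty\le\frac14$,
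\begin{equation}\label{eq:sand}
\langle\nabla F(x),v\rangle+\tfrac18v^\top Hv\le F(x+v)-F(x)\le Q(v):=\langle\nabla F(x),v\rangle+2v^\top Hv .
\end{equation}

We minimise $Q$, with the computed gradient, to accuracy $\delta/2$ over the box
\[
\{v:\|v\|_\infty\le\tfrac14,\ \|x+v\|_\infty\le R\},
\]
and replace $x$ by $x+v$. The step $v$ is then $\delta$-optimal for the true $Q$. The condition number of $H$ is $O(d/\mu)=\Ot(\gamma^{-2})$. The accelerated projected gradient method \cite{nesterov} therefore finds $v$ in $\Ot(1/\gamma)$ iterations of cost $\Ot(n)$ each.

Let $\Delta=F(x)-F(x^\ast)$ and $\bar v=(x^\ast-x)/(8R)$. Both $\bar v$ and $\bar v/16$ lie in the box. By \eqref{eq:sand} and convexity,
\[
Q(\bar v/16)=\tfrac1{16}\big(\langle\nabla F(x),\bar v\rangle+\tfrac18\bar v^\top H\bar v\big)\le\tfrac1{16}\big(F(x+\bar v)-F(x)\big)\le-\frac{\Delta}{128R}.
\]
So one step replaces $\Delta$ by at most $(1-\frac1{128R})\Delta+\delta$. Initially $\Delta\le2nR\log\kappa$, because $\nabla G(0)\in B(f)$ and \eqref{eq:marg} holds. After $\Ot(R)$ steps we have $\Delta\le\gamma R/128$. Strong convexity then gives $\|x-x^\ast\|_2\le R/8$, and we return $\tilde z=\mu x$.
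\end{proof}

Algorithm~\ref{alg:main} fixes the elements that Lemma~\ref{lm:sep} decides, passes to the minor on the others, and halves $\gamma$. It switches to the cutting-plane method once that becomes cheaper. In each pass, the parameters \eqref{eq:par} are computed with $|J|$ in place of $n$.

\begin{algorithm}[htb]
\caption{Logistic Newton Screening}\label{alg:main}
\begin{algorithmic}[1]
\State Input: $f$ as in \eqref{mainp}, $\epsilon\in(0,1)$
\State $A=\{i:c_i<-\log\kappa\}$, \ $J=\{i:-\log\kappa\le c_i\le0\}$, \ $\gamma=1$
\While{$\gamma|J|\ge1$}
\State Compute $\tilde z\in\R^J$ for the minor $f_{A,J}$ and accuracy $\gamma$ by Lemma~\ref{lm:newton}
\State $A\gets A\cup\{i\in J:\tilde z_i\ge\gamma/4\}$
\State $J\gets\{i\in J:|\tilde z_i|<\gamma/4\}$
\State $\gamma\gets\gamma/2$
\EndWhile
\State Compute an $\epsilon$-approximate minimiser $T$ of $f_{A,J}$ by Lemma~\ref{lm:cp} ($T=\emptyset$ if $J=\emptyset$)\label{line:cp}
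\State return $A\cup T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:inst}
For every $f$ as in \eqref{mainp}, Algorithm~\ref{alg:main} returns a set $S$ with $f(S)\le\min f+\epsilon$. Its expected number of operations is
\begin{equation}\label{eq:inst}
\Ot\Big(n^\omega+\sum_{1\le j\le\log_2(2n)}2^j\,n_f(2^{-j})^\omega\Big).
\end{equation}
\end{theorem}

\begin{proof}
We first show that every minimiser of $f$ always lies between $A$ and $A\cup J$. Initially this follows from \eqref{eq:marg}. If it holds before a pass, the minimisers of $f$ are the sets $A\cup T$ with $T$ minimising $f_{A,J}$. By Lemma~\ref{lm:sep} with $t=0$, each such $T$ contains every $i$ with $\tilde z_i\ge\gamma/4$ and no $i$ with $\tilde z_i\le-\gamma/4$. This proves the invariant, and with it the accuracy of the output.

Next, let $i$ remain in $J$ after a pass that started with $(A,J,\gamma)$. We claim that $|\theta_i|\le\gamma/2$. Since $|z_i|<3\gamma/8$, Lemma~\ref{lm:sep} shows that $i$ belongs to every minimiser of $f_{\gamma/2}$ among the sets between $A$ and $A\cup J$. Let $S'$ be such a restricted minimiser, and let $S$ be an unrestricted one. By Lemma~\ref{lm:basic}(iii) and the invariant, $S\supseteq A$. Submodularity gives
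\[
f_{\gamma/2}(S\cap S')\le f_{\gamma/2}(S')+f_{\gamma/2}(S)-f_{\gamma/2}(S\cup S')\le f_{\gamma/2}(S').
\]
So $S\cap S'$ is also a restricted minimiser. Hence $i\in S$ and $\theta_i\le\gamma/2$.

For $f_{-\gamma/2}$, the element $i$ belongs to no restricted minimiser. Now $S\subseteq A\cup J$, and $S\cup S'$ is a restricted minimiser by the same inequality with union and intersection exchanged. Hence $i\notin S$ and $\theta_i\ge-\gamma/2$.

After $j\ge1$ passes we thus have $\gamma=2^{-j}$ and $|J|\le n_f(2^{-j})$, and the loop condition gives $2^j\le2n$. A pass has $1/\gamma\le|J|$, so it costs $\Ot(|J|^\omega/\gamma)$ by Lemma~\ref{lm:newton}, plus $O(n^\omega)$ to form the minor. If $J\ne\emptyset$ in Line~\ref{line:cp}, then at least one pass was made and $|J|<1/\gamma$. That line then costs $\Ot(|J|^{\omega+1})\le\Ot(|J|^\omega/\gamma)$. Summing these costs gives \eqref{eq:inst}.
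\end{proof}

The bound \eqref{eq:inst} never exceeds $\Ot(n^{\omega+1})$. It is $\Ot(n^\omega/\gamma)$ whenever no critical price lies in $[-\gamma,\gamma]$. The work at accuracy $\gamma$ grows like $1/\gamma$, whereas a random price falls within $\gamma$ of a given $\theta_i$ with probability of order $\gamma$. These two factors cancel, which gives our main result.

\begin{theorem}\label{th:main}
Let $f$ be any function of the form \eqref{mainp}, and let $\theta$ be uniformly distributed on any interval of length $\rho\in(0,1]$. There is an algorithm that always returns an exact minimiser of $f(S)-\theta|S|$ and uses $\Ot(n^\omega/\rho)$ operations in expectation.
\end{theorem}

\begin{proof}
The critical prices of $f_\theta$ are $\theta_i-\theta$. Hence
\[
\mathbb E\big[n_{f_\theta}(\gamma)^\omega\big]\le n^{\omega-1}\sum_i\Pr\big(|\theta_i-\theta|\le\gamma\big)\le2n^\omega\gamma/\rho .
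\]
By Theorem~\ref{th:inst}, Algorithm~\ref{alg:main} applied to $f_\theta$ takes $\Ot(n^\omega/\rho)$ expected operations.

It remains to make the output exact. Let $C$ be a constant such that a strongly polynomial SFM algorithm \cite{iff} solves \eqref{mainp} in $O(n^C)$ operations, evaluations included. Put $\eta=\rho n^{-C-1}$. Run Algorithm~\ref{alg:main} with $\epsilon=\eta/2$ on $f_{\theta-\eta}$ and on $f_{\theta+\eta}$, and call the outputs $S^-$ and $S^+$. Both runs obey the bound above, since $\theta\pm\eta$ are also uniform on intervals of length $\rho$.

Let $S^\ast$ minimise $f_\theta$. Submodularity gives $f_\theta(S^+\cup S^\ast)\le f_\theta(S^+)$, and so
\[
f_{\theta+\eta}(S^+\cup S^\ast)\le f_{\theta+\eta}(S^+)-\eta\,|S^\ast\setminus S^+| .
\]
As $S^+$ is $\eta/2$-optimal, $S^\ast\subseteq S^+$. Using intersections, we get $S^-\subseteq S^\ast$ in the same way. If $S^-=S^+$, we return this set. Otherwise we run the strongly polynomial algorithm.

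The same argument shows that $S^+$ is contained in every minimiser of $f_{\theta+2\eta}$, and that $S^-$ contains every minimiser of $f_{\theta-2\eta}$. So $S^-\ne S^+$ only if $|\theta_i-\theta|\le2\eta$ for some $i$. This has probability at most $4n\eta/\rho=4n^{-C}$, and the last step adds $O(1)$ to the expected cost.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} has three direct consequences. For any positive definite $K$ and $\theta$ uniform on $[0,1]$, the smallest principal minor of $e^{-\theta}K$ is found in $\Ot(n^\omega)$ expected operations. The same bound holds for the optimal clustering in \eqref{eq:cost}, after the prior log-odds of all unlabelled points are shifted by the common amount $\theta$. Finally, taking $\theta\in[0,\epsilon]$ minimises any unperturbed $f$ to additive error $\epsilon n$ in $\Ot(n^\omega/\epsilon)$ expected operations.
\end{remark}

\subsection{Clustering with a Fixed Prior}

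With few labels and an uninformative prior, many critical prices of \eqref{eq:cost} may be close to zero. For this case we give a multiplicative guarantee. It rests on the fact that the Hessian of the surrogate at the origin approximates the mutual information on all sets at once.

\begin{lemma}\label{lm:graph}
Let $I\preceq K\preceq\kappa I$ and $w(S)=\sum_{i\in S,\,j\notin S}w_{ij}(0)$, with the weights of $G_K$. Then $\frac14w(S)\le\MI(S)\le O(\kappa)\,w(S)$ for all $S$.
\end{lemma}

\begin{proof}
Let $\Pi=\diag(\chi_S)$. By \eqref{eq:mi},
\[
2\MI(S)=\big(\log\det K_{SS}-\tr(\Pi\log K)\big)+\big(\log\det(K^{-1})_{SS}-\tr(\Pi\log K^{-1})\big).
\]
The two brackets are the left-hand side of \eqref{eq:cutid} at $x=0$, for $K$ and for $\kappa K^{-1}$. So the second is nonnegative. By Theorem~\ref{th:sur}(iv), the first is at least $w(S)\int_0^\infty e^{-2r}\mathrm dr=w(S)/2$.

For the upper bound, let $\lambda_a$ be the eigenvalues of $\log K$, let $t_{ab}=\lambda_a-\lambda_b$, and let $\Pi_{ab}$ be the entries of $\Pi$ in an orthonormal eigenbasis of $K$. Applying $\log s\le s-1$ to the eigenvalues of $K_{SS}(K^{-1})_{SS}$ gives
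\[
2\MI(S)\le\tr(\Pi K\Pi K^{-1})-\tr\Pi=\sum_{a,b}\Pi_{ab}^2(\cosh t_{ab}-1)\le\kappa\sum_{a,b}\Pi_{ab}^2\min\{1,t_{ab}^2\},
\]
because $|t_{ab}|\le\log\kappa$. On the other hand, \eqref{eq:comm} gives
\[
w(S)=\tfrac12\sum_{a,b}\Pi_{ab}^2\int_\R\big(\sigma(\lambda_a-\tau)-\sigma(\lambda_b-\tau)\big)^2\mathrm d\tau .
\]
Since $\sigma'\ge\frac1{10}$ on $[-2,2]$, the integrand is at least $\frac1{100}\min\{1,t_{ab}^2\}$ for $|\tau-\lambda_a|\le1$. This proves the claim.
\end{proof}

We use the following result on congestion approximators \cite{rst,peng}. Let $\Gamma$ be the cut function of a connected undirected graph on $O(n)$ vertices whose weights have a polynomially bounded ratio. In $\Ot(n^2)$ time one can compute a family $\mathcal C$ of $O(n)$ nontrivial vertex sets that has the following property with high probability, for some $\Lambda=\log^{O(1)}n$. For every vector $b$ with zero sum,
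\begin{equation}\label{eq:cong}
|b(C)|\le\Gamma(C)\ \text{ for all }C\in\mathcal C\quad\Longrightarrow\quad|b(S)|\le\Lambda\,\Gamma(S)\ \text{ for all }S .
\end{equation}

\begin{theorem}\label{th:rel}
Fix a constant $\nu>0$. For every $K$ with condition number at most $\kappa$, every prior and every $\epsilon\in(0,1)$, one can find with high probability a set $S$ with
\[
\Cost(S)\le(1+\epsilon)\min\Cost+\,n^{-\nu}
\]
in $\Ot(\kappa^2n^\omega/\epsilon^2)$ operations.
\end{theorem}

\begin{proof}
If $\kappa>n$, the claim follows from Theorem~\ref{th:inst}, so let $\kappa\le n$. Subtracting $\min\{\alpha_i,\beta_i\}$ from both $\alpha_i$ and $\beta_i$ only strengthens the claim. The set $S_0=\{i:\alpha_i=0\}$ then costs at most $\frac n2\log\kappa$. We cap all $\alpha_i$ and $\beta_i$ at $n\log\kappa+1$.

Add two terminals $s_+$ and $s_-$. Join each $i$ to $s_-$ with weight $\alpha_i$ and to $s_+$ with weight $\beta_i$, and add the weight $\delta=n^{-\nu}/(2(n+2)^2)$ to every pair of vertices. Let $\Gamma_0$ be the cut function of this graph, and put
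\[
\psi(S)=\MI(S\cap[n])+\Gamma_0(S).
\]
The function $\psi$ is nonnegative, submodular and invariant under complements. Call $S$ \emph{feasible} if $s_+\in S$ and $s_-\notin S$. For feasible sets, $0\le\psi(S)-\Cost(S\cap[n])\le n^{-\nu}/2$.

Compute the weights of Lemma~\ref{lm:graph} to error $\delta$ by Lemma~\ref{lm:eval}. Let $\tilde w$ be their cut function, and set $\Gamma=\frac12(\frac14\tilde w+\Gamma_0)$. Lemma~\ref{lm:graph} gives $\Gamma\le\psi\le W\Gamma$ with $W=O(\kappa)$. Compute a family $\mathcal C$ satisfying \eqref{eq:cong}. Some member of $\mathcal C$ separates the terminals, since otherwise \eqref{eq:cong} fails for large multiples of $e_{s_+}-e_{s_-}$. Let $C_0$ be such a member with least $\Gamma(C_0)$. We keep the best feasible set seen so far, starting from $S_0\cup\{s_+\}$ and the feasible side of $C_0$.

Run the multiplicative weights method with the vectors $\pm\chi_C/\Gamma(C)$, $C\in\mathcal C$, as experts. In round $j$, let $y_j$ be their current weighted average. Compute the greedy vector $g_j\in B(\psi)$ for $y_j$. This takes $O(n^\omega)$ operations and also gives $\psi$ on all threshold sets of $y_j$. Let $\Psi_j$ be the best feasible value seen so far, these sets included, and put
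\[
b_j=\Psi_j(e_{s_+}-e_{s_-})-g_j .
\]
Each expert gains its inner product with $b_j$.

The gains lie in $[-2W,2W]$. Indeed, $|g_j(C)|\le\psi(C)\le W\Gamma(C)$, and $\Psi_j\le W\Gamma(C_0)\le W\Gamma(C)$ whenever $C$ separates the terminals. Moreover, the threshold sets of $y_j$ are feasible for $y_j(s_-)\le\tau<y_j(s_+)$. By \eqref{eq:lov},
\[
\langle g_j,y_j\rangle=\psi^L(y_j)\ge\Psi_j\max\{0,\,y_j(s_+)-y_j(s_-)\}.
\]
Hence the weighted gain $\langle b_j,y_j\rangle$ is never positive.

The average regret of the method after $k$ rounds is $O(W\sqrt{\log(2n)/k})$ \cite{ahk}. After $k=O(W^2\Lambda^2\log(2n)/\epsilon^2)$ rounds, the average $\bar b$ of the $b_j$ therefore satisfies $|\bar b(C)|\le(\epsilon/\Lambda)\Gamma(C)$ on $\mathcal C$. Let $S^\ast$ be the best feasible set and $\bar g$ the average of the $g_j$. By \eqref{eq:cong},
\[
\Psi_k\le\frac1k\sum_{j=1}^k\Psi_j=\bar g(S^\ast)+\bar b(S^\ast)\le(1+\epsilon)\,\psi(S^\ast).
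\]
The set attaining $\Psi_k$ is no worse than $S_0\cup\{s_+\}$, so it pays none of the capped terms. It thus satisfies the claimed bound for the original cost.
\end{proof}

\section{Illustrative Examples}\label{sec:exm}

Both examples are computed by hand. Definition~\ref{def:sur} makes sense for any positive definite $K$, and we drop the normalisation here.

\subsection{Weak Correlations}

Let $K=I+\xi A$, where $A$ is symmetric with zero diagonal and $\xi\to0$. Then $\phi(p)=-\xi^2\sum_{i<j}A_{ij}^2p_ip_j+O(\xi^3)$, and \eqref{eq:logint} gives
\[
G_K(x)=\xi^2\sum_{i<j}A_{ij}^2\Big(\frac{x_i-x_j}2\coth\frac{x_i-x_j}2-\frac{x_i+x_j}2\Big)+O(\xi^3).
\]
The Lov\'asz extension has the same expansion with $|x_i-x_j|/2$ as the first term in the bracket. In this limit, \eqref{mainp} is a minimum cut problem with arbitrary capacities $A_{ij}^2$, and the surrogate smooths each edge separately. For strong correlations, Theorem~\ref{th:sur} says that $G$ still looks like a graph near each point $x$, although the graph changes with $x$.

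\subsection{Comparison with the Taylor Surrogate}

The surrogate in \cite{farzin} is $\tr(K_x-I)-\frac12\tr((K_x-I)^2)$, where $K_x=\diag(\sqrt x)K\diag(\sqrt x)$. It equals
\[
2\sum_iK_{ii}x_i-\tfrac12\sum_{i,j}K_{ij}^2x_ix_j-\tfrac32n,
\]
which is concave by the Schur product theorem. Take $n=2$, $K_{11}=K_{22}=1$ and $K_{12}=r\in(0,1)$. On sets of size $0$, $1$ and $2$, it takes the values $-3$, $-\frac32$ and $-r^2$, so it selects the empty set. The true values are $0$, $0$ and $\log(1-r^2)$, so the error is unbounded as $r\to1$.

For the logistic surrogate, Theorem~\ref{th:sur}(i) gives $\nabla G_K(0)=\frac12\log(1-r^2)\one$. This is a negative vector in $B(f)$, and it certifies that $\{1,2\}$ is the minimiser.

\section{Conclusions and Future Work}\label{sec:conc}

We constructed a convex surrogate of the Lov\'asz extension for log-determinant functions, with a closed-form gradient and a stable Laplacian Hessian. Under a one-dimensional random shift of constant size, it gives exact minimisers at the cost of polylogarithmically many function evaluations. It also gives a $(1+\epsilon)$-approximation at that cost for well-conditioned clustering problems with any prior and fixed $\epsilon$.

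The main open question is whether the random shift can be removed from Theorem~\ref{th:main}. By the first example, such an algorithm would also have to solve general dense minimum cut problems to high accuracy. It would also be useful to make the dependence on $\kappa$ in Theorem~\ref{th:rel} logarithmic, and to exploit sparse or low-rank kernels. Finally, our bounds count real arithmetic operations and carry large logarithmic factors, and we have not tested the methods numerically.

\begin{thebibliography}{99}
\bibitem{bach} F. Bach, ``Learning with submodular functions: A convex optimization perspective,'' \emph{Foundations and Trends in Machine Learning}, vol.~6, 2013.
\bibitem{friedland} S. Friedland and S. Gaubert, ``Submodular spectral functions of principal submatrices of a Hermitian matrix, extensions and applications,'' \emph{Linear Algebra and its Applications}, vol.~438, 2013.
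\bibitem{lovasz} L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}, Springer, 1983.
\bibitem{iff} S. Iwata, L. Fleischer, and S. Fujishige, ``A combinatorial strongly polynomial algorithm for minimizing submodular functions,'' \emph{Journal of the ACM}, vol.~48, 2001.
\bibitem{lsw} Y. T. Lee, A. Sidford, and S. C.-W. Wong, ``A faster cutting plane method and its implications for combinatorial and convex optimization,'' in \emph{FOCS}, 2015.
\bibitem{ene} A. Ene and H. L. Nguyen, ``A faster strongly polynomial time algorithm for submodular function minimization,'' arXiv:2610.25403, 2026.
\bibitem{als} B. Axelrod, Y. P. Liu, and A. Sidford, ``Near-optimal approximate discrete and continuous submodular function minimization,'' in \emph{SODA}, 2020.
\bibitem{vaidya} P. M. Vaidya, ``A new algorithm for minimizing convex functions over convex sets,'' \emph{Mathematical Programming}, vol.~73, 1996.
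\bibitem{farzin} A. A. Farzin, Y.-M. Pun, P. Braun, T. Summers, and I. Shames, ``Minimisation of submodular functions using Gaussian zeroth-order random oracles,'' arXiv:2510.15257, 2025.
\bibitem{stobbe} P. Stobbe and A. Krause, ``Efficient minimization of decomposable submodular functions,'' in \emph{NIPS}, 2010.
\bibitem{cgjs} D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford, ``Parallel submodular function minimization,'' in \emph{NeurIPS}, 2023.
\bibitem{st} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{Journal of the ACM}, vol.~51, 2004.
\bibitem{gkt} J. Gillenwater, A. Kulesza, and B. Taskar, ``Near-optimal MAP inference for determinantal point processes,'' in \emph{NIPS}, 2012.
\bibitem{cmtv} M. B. Cohen, A. Madry, D. Tsipras, and A. Vladu, ``Matrix scaling and balancing via box constrained Newton's method and interior point methods,'' in \emph{FOCS}, 2017.
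\bibitem{alow} Z. Allen-Zhu, Y. Li, R. Oliveira, and A. Wigderson, ``Much faster algorithms for matrix scaling,'' in \emph{FOCS}, 2017.
\bibitem{jlt} A. Jambulapati, J. Li, and K. Tian, ``Radial isotropic position via an implicit Newton's method,'' arXiv preprint, 2025.
\bibitem{screen} W. Zhang, B. Hong, L. Ma, W. Liu, and T. Zhang, ``Safe element screening for submodular function minimization,'' in \emph{ICML}, 2018.
\bibitem{sherman} J. Sherman, ``Nearly maximum flows in nearly linear time,'' in \emph{FOCS}, 2013.
\bibitem{fujishige} S. Fujishige, \emph{Submodular Functions and Optimization}, 2nd ed. Elsevier, 2005.
\bibitem{tw} L. N. Trefethen and J. A. C. Weideman, ``The exponentially convergent trapezoidal rule,'' \emph{SIAM Review}, vol.~56, 2014.
\bibitem{ss} D. A. Spielman and N. Srivastava, ``Graph sparsification by effective resistances,'' \emph{SIAM Journal on Computing}, vol.~40, 2011.
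\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{rst} H. R\"acke, C. Shah, and H. T\"aubig, ``Computing cut-based hierarchical decompositions in almost linear time,'' in \emph{SODA}, 2014.
\bibitem{peng} R. Peng, ``Approximate undirected maximum flows in $O(m\,\mathrm{polylog}(n))$ time,'' in \emph{SODA}, 2016.
\bibitem{ahk} S. Arora, E. Hazan, and S. Kale, ``The multiplicative weights update method: A meta-algorithm and applications,'' \emph{Theory of Computing}, vol.~8, 2012.
\end{thebibliography}

\end{document}
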